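# AN EXACT HANKEL FORMULA FOR FINITE-STATE PREDICTION AND THE DIRECT-SUM PROBLEM FOR STATE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear predictor of several independent time series can give each series its own block of the state, or it can mix them in a common state. We determine how much mixing can gain. The starting point is an exact formula: for a short-memory multivariate process, the optimal $r$-state defect in log-determinant loss equals the least entropy of the error in approximating the adjoint phase matrix by a function with $r$ poles. From it we derive a direct-sum theorem that requires only the Szegö condition. Every joint $r$-state predictor of $q$ independent channels can be replaced by separate predictors with $r$ states in total and at most $q$ times its logarithmic defect. With $n\ge r$ states, the factor is $(n+1)/(n+1-r)$, whatever the number of channels. No spectral condition number enters either bound. Consequently, for each fixed family of channels, the unrestricted Euclidean state defect has the same order as that of the best memory allocation. Uniformly over families, however, the Euclidean statement fails to the largest possible extent: $N+q-1$ shared states can beat every allocation of $qN-1$ states by an arbitrary factor, even when each channel is predicted almost optimally.

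## 1. Introduction

State-space sequence models often process many channels in parallel and reserve a separate part of the state for each. For independent channels this seems to lose nothing, since the past of one channel is useless for forecasting another. That argument concerns information, however, and the resource being counted is dimension. One coordinate may serve several channels at once.

The prediction-geometric framework of [1] makes the question precise. There the best $r$-state predictor is identified with a matrix-weighted rational approximant, and its defect is placed between two Hankel-type bounds. These bounds depend on the extreme values of the spectral density, and matching them is left open. The sharp allocation laws in [1, §12] concern channelwise shift registers, so they give no lower bound for a general state.

This paper proves three results about unrestricted linear time-invariant states.

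(i) The optimal logarithmic defect has an exact description in terms of the phase matrix, and equivalently in terms of weighted Hankel singular values (Theorem 3.3 and Corollary 3.4).

(ii) For this defect, memory allocation is optimal up to factors that do not depend on the spectra (Theorem 5.2). For fixed channels, it also gives the right order of the Euclidean defect at every state dimension (Corollary 5.3).

(iii) For Euclidean loss no uniform version holds. One can predict $q$ channels with almost the number of states needed for a single channel (Theorems 6.1 and 6.3).

The phase function has long been used in stochastic model reduction, notably by Desai and Pal [2] and by Jonckheere and Helton [3], who approximate it in Hankel norm. The entropy integral below is the one used in minimum-entropy $H^\infty$ control [4]. For unweighted scalar $H^2$ approximation, Hankel characterizations and lower bounds appear in [5, 6]. Song [7] obtains two-sided root-exponential laws for particular scalar long-memory models. We have not found in this literature either the identity with the optimal prediction loss or a direct-sum theorem for it.

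The constructions in (iii) adapt superposition coding [8], diagonal layering [9] and the geometric mean decomposition [10]. The phenomenon they exhibit resembles Schönhage's failure of additivity for border rank [11].

## 2. General Setting and Main Definitions

Let $(X_t)$ be a centered stationary Gaussian process in $\mathbb R^q$ with spectral density $W$ and $\log\det W\in L^1(\mathbb T)$. Integrals are over $\mathbb T$ with normalized measure, and $z$ acts on sequences as the backward shift. All filters have real coefficients. The innovation covariance $\Sigma_\infty$ satisfies $\log\det\Sigma_\infty=\int\log\det W$.

**Definition 2.1 (Error filter).** A *stable $r$-state predictor* has the form $s_t=Fs_{t-1}+GX_t$, $\widehat X_{t+1}=Cs_t$, where $F\in\mathbb R^{r\times r}$ has spectral radius less than one. Its *error filter* and error covariance are

$$A(z):=I-zC(I-zF)^{-1}G,\qquad \Sigma_A:=\int AWA^*.$$

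For $q=1$, the $r$-state error filters are exactly the ratios $p/m$ of real polynomials of degree at most $r$ with $p(0)=m(0)=1$ and $m$ zero-free on $\overline{\mathbb D}$.

**Definition 2.2 (Euclidean and logarithmic state defects).** Taking infima over $r$-state error filters, set

$$\mathcal E_r^{\rm MIMO}:=\inf_A\operatorname{tr}(\Sigma_A-\Sigma_\infty),\qquad \Lambda_r(W):=\inf_A\log\frac{\det\Sigma_A}{\det\Sigma_\infty}.$$

The first is the defect of [1], with real states. The second is twice the least excess log loss of a Gaussian forecast with an $r$-state mean.

**Assumption 2.3 (Independent channels).** The density is $W=\operatorname{diag}(w_1,\dots,w_q)$, with $w_i,\log w_i\in L^1(\mathbb T)$.

Write $\sigma_i^2=\exp\int\log w_i$, and let $\mathcal E_n^{(i)}$ be the Euclidean $n$-state defect of channel $i$ alone. Thus $\Lambda_n(w_i)=\log(1+\mathcal E_n^{(i)}/\sigma_i^2)$.

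**Definition 2.4 (Allocation defects).** Minimizing over integers $n_i\ge0$ with $\sum n_i\le r$, set

$$\mathcal E_r^{\rm alloc}:=\min\sum_i\mathcal E^{(i)}_{n_i},\qquad \Lambda_r^{\rm alloc}:=\min\sum_i\Lambda_{n_i}(w_i).$$

**Proposition 2.5 (Elementary comparisons).** *Under Assumption 2.3,*

$$\mathcal E_{qr}^{\rm alloc}\le\mathcal E_r^{\rm MIMO}\le\mathcal E_r^{\rm alloc},\qquad \Lambda_r(W)\le\Lambda_r^{\rm alloc},\qquad \Lambda_r(W)\le\frac{\mathcal E_r^{\rm MIMO}}{\min_i\sigma_i^2}.$$

*Proof.* An allocation is a particular joint predictor. Conversely, each diagonal entry $A_{ii}$ is a scalar $r$-state error filter, and $\int|A_{ii}|^2w_i\le(\Sigma_A)_{ii}$. The last bound follows from Hadamard's inequality and $\log(1+x)\le x$. □

## 3. The Exact Entropy Formula

### 3.1. Hankel operators and the phase matrix

Let $\mathcal W$ be the algebra of $q\times q$ functions on $\mathbb T$ with real, absolutely summable Fourier coefficients. Let $\mathcal W_+$ be its analytic subalgebra. For $K\in\mathcal W$, define the Hankel operator

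$$H_Kv:=P_-(Kv),\qquad v\in H^2(\mathbb C^q),$$

where $P_-$ keeps the negative Fourier modes. Its singular values are $s_1\ge s_2\ge\cdots$. Put

$$\mathcal M_r:=\{K\in\mathcal W:\operatorname{rank}H_K\le r\}.$$

These are the functions with at most $r$ poles in $\mathbb D$, counted by McMillan degree. The class is preserved by multiplication on either side by $\mathcal W_+$.

**Theorem 3.1 (Imported classical baselines).**

(a) *(Kronecker; see [12].) A function $A\in\mathcal W_+$ with $A(0)=I$ is an $r$-state error filter if and only if $A^*\in\mathcal M_r$.*

(b) *(Gohberg–Krein [13].) If $m\in\mathcal W$ and $m+m^*\succ0$ on $\mathbb T$, then $m=A^*m_+$ for unique $A,m_+$ invertible in $\mathcal W_+$ with $A(0)=I$.*

(c) *(Adamyan–Arov–Krein [14], Glover [15].) If $\Phi\in\mathcal W$ is rational, there is a rational $K\in\mathcal M_r$ with $\|\Phi-K\|_\infty=s_{r+1}(H_\Phi)$.*

**Assumption 3.2 (Short-memory regime).** The density $W$ belongs to $\mathcal W$ and is positive definite on $\mathbb T$.

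Under this assumption, (b) gives factorizations $W=hh^*=h_\sharp^*h_\sharp$ with $h,h_\sharp$ invertible in $\mathcal W_+$. The phase matrix is the unitary function $Q=h^*h_\sharp^{-1}$. The channels need not be independent in this section.

### 3.2. The identity

**Theorem 3.3 (Entropy formula for the state defect).** *Under Assumption 3.2, for every $r\ge0$,*

$$\Lambda_r(W)=\inf\Big\{-\int\log\det(I-E^*E):\ E=Q^*-K,\ K\in\mathcal M_r,\ \|E\|_\infty<1\Big\}.$$

*Proof.* The substitution $K=h_\sharp mh$ is a bijection of $\mathcal M_r$. Since $Q$ is unitary, it gives

$$I-E^*E=h^*\,\Xi(m)\,h,\qquad \Xi(m):=m+m^*-m^*Wm.$$

It therefore suffices to prove

$$\inf_A\log\det\Sigma_A=\inf\Big\{-\int\log\det\Xi(m):\ m\in\mathcal M_r,\ \Xi(m)\succ0\text{ on }\mathbb T\Big\}.\tag{3.1}$$

Both directions use the algebraic identity

$$\Xi(A^*P^{-1}A)=(P^{-1}A)^*\,\big(P+P^*-AWA^*\big)\,(P^{-1}A).\tag{3.2}$$

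Let $A$ be an $r$-state error filter. Replacing it by $A(sz)$, with $s<1$ arbitrarily close to one, we may assume that $\det A$ has no zeros on $\mathbb T$. The mean of $\Sigma_A+AWA^*$ is $2\Sigma_A$, so there is $P\in\mathcal W_+$ with

$$P+P^*=\Sigma_A+AWA^*,\qquad P(0)=\Sigma_A.$$

By the Poisson formula, $P+P^*\succ0$ throughout $\overline{\mathbb D}$. Hence $P$ is invertible in $\mathcal W_+$ and $\int\log|\det P|=\log\det\Sigma_A$. The function $m=A^*P^{-1}A$ belongs to $\mathcal M_r$. By (3.2), $\Xi(m)\succ0$ and

$$-\int\log\det\Xi(m)=\log\det\Sigma_A-2\int\log|\det A|\le\log\det\Sigma_A.$$

The last step is Jensen's inequality with $\det A(0)=1$.

Conversely, let $m$ be admissible in (3.1). Then $m+m^*\succ0$, so $m=A^*m_+$ as in Theorem 3.1(b). Since $A^*=mm_+^{-1}\in\mathcal M_r$, the factor $A$ is an $r$-state error filter. Put $P=Am_+^{-1}$, so that $m=A^*P^{-1}A$. By (3.2),

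$$Y:=P+P^*-AWA^*\succ0.$$

With $P_0=P(0)$, completing a square gives

$$\int Y=P_0+P_0^*-\Sigma_A\preceq P_0^*\Sigma_A^{-1}P_0.$$

Both $A$ and $P$ are invertible on $\overline{\mathbb D}$. Thus (3.2) and concavity of $\log\det$ yield

$$-\int\log\det\Xi(m)=2\log|\det P_0|-\int\log\det Y\ge\log\det\Sigma_A.$$

This proves (3.1). □

**Corollary 3.4 (Exact weighted Hankel law).** *Suppose in addition that $W$ is rational. Then*

$$\Lambda_r(W)=\inf\Big\{-\int\log\det(I-\rho^*\rho):\ s_{r+1}\big(H_{Q^*\rho^{-1}}\big)\le1\Big\},$$

*where $\rho$ ranges over rational functions invertible in $\mathcal W_+$ with $\|\rho\|_\infty<1$.*

*Proof.* Given such a $\rho$, Theorem 3.1(c) provides $K\in\mathcal M_r$ with $\|Q^*\rho^{-1}-K\|_\infty\le1$. Then $E=Q^*-K\rho$ is admissible in Theorem 3.3, and $E^*E\preceq\rho^*\rho$.

Conversely, let $E=Q^*-K$ be admissible. Approximate $E^*E$ uniformly from above by a positive definite trigonometric polynomial, and factor that polynomial as $\rho^*\rho$. Then $\|Q^*\rho^{-1}-K\rho^{-1}\|_\infty\le1$ and $K\rho^{-1}\in\mathcal M_r$. This implies the singular-value condition. □

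**Remark 3.5.** The Hankel bounds in [1, Corollary 11.10] use the predictor symbol and pay for the spectral weight through its extreme values. Here the weight is absorbed into the phase matrix, and the upper and lower bounds coincide.

## 4. A Diagonal Comparison Lemma

To separate the channels, we must replace the matrix weight $\Delta=I-E^*E$ by a diagonal one. A diagonal minorant can cost a factor $q$ in the entropy. The next lemma gives a weaker comparison at a cost independent of $q$.

**Lemma 4.1 (Diagonal comparison).** *Let $0\prec\Delta\preceq I$ be a Hermitian $q\times q$ matrix, and let $0<\tau<1$. There are diagonal matrices $0\prec\delta\preceq I$, $\gamma\succeq0$ and a Hermitian matrix $B$ such that*

$$B\preceq\Delta-\delta,\qquad B\preceq\gamma,\qquad (1-\tau)\log\det\delta\ge\log\det\Delta,\tag{4.1}$$

*and either one of the following may be required in addition:*

(a) *$B_{ii}=\tau\gamma_i$ for every $i$;*

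(b) *$\delta$ and $\gamma$ are multiples of $I$, and $\operatorname{tr}B=\tau\operatorname{tr}\gamma$.*

*Proof.* For (a), maximize $\sum_i\log\delta_i$, where

$$\delta_i:=\frac{Y_{ii}-\tau\mu_i}{1-\tau},$$

over Hermitian $Y$ and real diagonal $\mu$ satisfying $Y\preceq\Delta$ and $Y\preceq\mu$.

The feasible pairs with all $\delta_i\ge0$ form a compact set. Indeed, $\tau\mu_i\le Y_{ii}\le\min(\mu_i,1)$ forces $0\le\mu_i\le1/\tau$, and $I-Y$ is positive semidefinite with trace at most $q$. Suitable small multiples of $I$ are strictly feasible and have $\delta_i>0$. Hence a maximizer exists and satisfies the Karush–Kuhn–Tucker conditions.

At this maximizer set $B=Y-\delta$ and $\gamma=\mu-\delta$. Then

$$\gamma_i=\frac{\mu_i-Y_{ii}}{1-\tau}\ge0,\qquad B_{ii}=\tau\gamma_i,\qquad \delta_i\le Y_{ii}\le1.$$

The first two inequalities of (4.1) are the constraints. It remains to prove the third.

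Put $a=((1-\tau)\delta)^{-1}$. The multipliers $Z_1,Z_2\succeq0$ of the two constraints satisfy

$$Z_1+Z_2=a,\qquad (Z_2)_{ii}=\tau a_i,\qquad \operatorname{tr}Z_1(\Delta-Y)=\operatorname{tr}Z_2(\mu-Y)=0.$$

Therefore

$$\operatorname{tr}Z_1\Delta=\operatorname{tr}aY-\operatorname{tr}Z_2\mu=\sum_ia_i(Y_{ii}-\tau\mu_i)=q.$$

Define $\Pi=a^{-1/2}Z_1a^{-1/2}$ and $\Delta'=\delta^{-1/2}\Delta\delta^{-1/2}$. Then

$$0\preceq\Pi\preceq I,\qquad \Pi_{ii}=1-\tau,\qquad \operatorname{tr}\Pi\Delta'=(1-\tau)q=\operatorname{tr}\Pi.$$

We have $\log\Delta'\preceq\Delta'-I$. Since $\Delta'\preceq\delta^{-1}$, operator monotonicity also gives $\log\Delta'\preceq-\log\delta$. Pairing the first inequality with $\Pi$ and the second with $I-\Pi$, we obtain

$$\log\det\Delta'\le\operatorname{tr}\Pi(\Delta'-I)-\operatorname{tr}(I-\Pi)\log\delta=-\tau\log\det\delta.$$

This is the required inequality.

For (b), let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of $\Delta$, and put $k=\lceil\tau q\rceil$. Define weights $\pi_j=0$ for $j<k$, $\pi_k=k-\tau q$, and $\pi_j=1$ for $j>k$. They lie in $[0,1]$ and sum to $(1-\tau)q$. Take

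$$\delta=\frac{\sum_j\pi_j\lambda_j}{(1-\tau)q}\,I,\qquad \gamma=\lambda_kI-\delta,\qquad B=\min(\Delta,\lambda_k)-\delta,$$

with the minimum taken by functional calculus. The matrix inequalities and the trace identity follow directly. Concavity of the logarithm and $\lambda_j\le1$ give

$$(1-\tau)\log\det\delta\ge\sum_j\pi_j\log\lambda_j\ge\log\det\Delta.\qquad\square$$

## 5. Direct-Sum Laws for Independent Channels

### 5.1. Removing regularity

**Lemma 5.1 (Fejér approximation).** *Let $w,\log w\in L^1(\mathbb T)$ for a scalar spectral density $w$, and let $w_k$ be its Fejér means. Then*

$$\int\log w_k\to\int\log w,\qquad \Lambda_n(w)\le\liminf_k\Lambda_n(w_k)\quad(n\ge0).$$

*Proof.* The $w_k$ are strictly positive trigonometric polynomials, and they converge to $w$ in $L^1$ and almost everywhere. Jensen's inequality gives $\int\log w_k\ge\int\log w$. Fatou's lemma applied to $w_k-\log w_k\ge0$ gives the reverse inequality in the limit.

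Choose $n$-state filters $p_k/m_k$ whose risks are within $1/k$ of optimal for $w_k$. Since $|m_k|\le2^n$ on $\mathbb T$, the integrals $\int|p_k|^2w_k$ are bounded. The Toeplitz matrices of order $n+1$ of $w_k$ converge to a positive definite matrix, so the coefficients of $p_k$ are bounded.

Along a subsequence realizing the lower limit, we may therefore assume $p_k\to p$ and $m_k\to m$. The polynomial $m$ has no zeros in $\mathbb D$, and Fatou's lemma bounds $\int|p/m|^2w$ by the limiting risk.

For $s<1$, the function $p(z)/m(sz)$ is an $n$-state error filter. Comparing linear factors shows that $|m(z)|\le2^n|m(sz)|$ on $\mathbb T$. Dominated convergence as $s\uparrow1$ completes the proof. □

### 5.2. The direct-sum theorem

**Theorem 5.2 (Direct-sum theorem for the logarithmic defect).** *Assume only Assumption 2.3, and let $r\ge0$.*

(i) *There are integers $n_i\ge0$ with $\sum n_i\le r$ such that $\Lambda_{n_i}(w_i)\le\Lambda_r(W)$ for every $i$. In particular,*

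$$\Lambda_r^{\rm alloc}\le q\,\Lambda_r(W).$$

(ii) *For every $n\ge r$,*

$$\Lambda_n^{\rm alloc}\le\frac{n+1}{n+1-r}\,\Lambda_r(W).$$

(iii) *If all channels have the same density $w$, then for every $n\ge0$ with $q(n+1)>r$,*

$$\Big(q-\frac r{n+1}\Big)\Lambda_n(w)\le\Lambda_r(W).$$

*Proof.* For $r=0$ the only error filter is $I$, and the claims are immediate. Let $r\ge1$. We treat the three parts together, taking respectively

$$\tau=1,\qquad \tau=\frac r{n+1},\qquad \tau=\frac r{q(n+1)}.$$

Until Step 5, suppose that each $w_i$ is a strictly positive trigonometric polynomial. We may then take $Q^*=\operatorname{diag}(u_1,\dots,u_q)$, where $u_i$ is the rational adjoint phase of channel $i$.

*Step 1: the joint constraint.* Let $E=Q^*-K$ be admissible in Theorem 3.3. Put

$$\Delta=I-E^*E,\qquad J=-\int\log\det\Delta.$$

The space $\ker H_K$ has codimension at most $r$. For $v$ in this space,

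$$\|H_{Q^*}v\|^2=\|H_Ev\|^2\le\int v^*(I-\Delta)v.\tag{5.1}$$

*Step 2: diagonal weights.* The function $\Delta$ is continuous and positive definite, and $\Delta(\bar z)=\overline{\Delta(z)}$. For small $\epsilon>0$, choose a positive definite step function $\Delta_\epsilon$ with the same symmetry such that

$$\Delta-3\epsilon I\preceq\Delta_\epsilon\preceq\Delta-\epsilon I.$$

For (i), set $\delta=\lambda_{\min}(\Delta_\epsilon)I$ and $B=\gamma=0$. For (ii) and (iii), apply Lemma 4.1(a) and (b), respectively, to the finitely many values of $\Delta_\epsilon$. Use conjugate choices on conjugate arcs.

Add $\epsilon I$ to both $B$ and $\gamma$. Then decrease each $\delta_i$ to an even trigonometric polynomial with $0<\delta_i<1$, changing $\int\log\delta_i$ by at most $\epsilon$. In case (iii), keep the $\delta_i$ equal. We now have

$$B\preceq\Delta-\delta,\qquad B\preceq\gamma,\qquad \gamma\succeq\epsilon I.\tag{5.2}$$

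Moreover, $B_{ii}\ge\tau\gamma_i$ in cases (i) and (ii). In case (iii), $\gamma$ is scalar and $\operatorname{tr}B\ge\tau\operatorname{tr}\gamma$. As $\epsilon\to0$,

$$\begin{aligned}-\int\log\delta_i&\le J+o(1)&&\text{in case (i)},\\ -\sum_i\int\log\delta_i&\le\frac J{1-\tau}+o(1)&&\text{in cases (ii), (iii)}.\end{aligned}\tag{5.3}$$

*Step 3: channel predictors.* Let $\rho_i$ be a real polynomial, zero-free on $\overline{\mathbb D}$, with $|\rho_i|^2=1-\delta_i$ on $\mathbb T$. Let $n_i$ be the number of singular values of $H_{u_i/\rho_i}$ that exceed one. Corollary 3.4 gives

$$\Lambda_{n_i}(w_i)\le-\int\log\delta_i.\tag{5.4}$$

Dividing the corresponding singular vectors by $\rho_i$ produces a subspace $U_i\subset H^2$ of dimension $n_i$ such that

$$\|H_{u_i}v\|^2>\int(1-\delta_i)|v|^2\qquad(0\ne v\in U_i).\tag{5.5}$$

In case (iii), take all the $U_i$ equal.

*Step 4: counting states.* Let $U=\bigoplus_iU_i$ and $d=\dim U=\sum n_i$. Equip $U$ with the norm $(\int v^*\gamma v)^{1/2}$, and consider the Hermitian form

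$$\mathfrak b(v):=\int v^*Bv.$$

By (5.2), all its eigenvalues are at most one.

The summands $U_i$ are orthogonal because $\gamma$ is diagonal. Compute the trace of $\mathfrak b$ using an orthonormal basis of each summand, with the same basis for all channels in case (iii). The lower bounds on $B_{ii}$, or on $\operatorname{tr}B$, show that this trace is at least $\tau d$.

For nonzero $v\in U\cap\ker H_K$, inequalities (5.1), (5.2) and (5.5) give

$$\mathfrak b(v)\le\int v^*(\Delta-\delta)v<0.$$

If $d>r$, the form therefore has at most $r$ nonnegative eigenvalues and at least one negative eigenvalue. Its trace is then less than $r$. Thus

$$d\le r\qquad\text{or}\qquad\tau d<r.$$

This gives $d\le r$ in case (i), $d\le n$ in case (ii), and $n_1=d/q\le n$ in case (iii).

Combine these bounds with (5.3) and (5.4). Let $\epsilon\to0$, and then let $J\downarrow\Lambda_r(W)$. Only finitely many allocations are possible, so one of them satisfies the limiting inequalities.

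*Step 5: general densities.* Apply the result to the Fejér means $W_k$ of $W$. The error covariance of each fixed filter converges. By the first assertion of Lemma 5.1, it follows that $\limsup_k\Lambda_r(W_k)\le\Lambda_r(W)$. Pass to a subsequence on which the allocation is constant, and apply the second assertion of Lemma 5.1 to each channel. □

### 5.3. Unrestricted state-dimension laws

**Corollary 5.3 (Euclidean defect of a fixed family).** *Under Assumption 2.3, put $t_r=\mathcal E_r^{\rm MIMO}/\min_i\sigma_i^2$. Then*

$$\mathcal E_r^{\rm alloc}\le\Big(\sum_i\sigma_i^2\Big)(e^{t_r}-1),\qquad \mathcal E_{2r}^{\rm alloc}\le\big(\max_i\sigma_i^2\big)(e^{2t_r}-1).$$

*Consequently, $\mathcal E_r^{\rm MIMO}\asymp\mathcal E_r^{\rm alloc}$ for all $r\ge0$, with constants independent of $r$.*

*Proof.* We have $\mathcal E_n^{(i)}=\sigma_i^2(e^{\Lambda_n(w_i)}-1)$ and $\Lambda_r(W)\le t_r$. The first bound follows from Theorem 5.2(i). The second follows from (ii) with $n=2r$, since $e^x-1$ is superadditive on $[0,\infty)$. Finally, $t_r\le t_0$, and $e^t-1\le e^{t_0}t$ on $[0,t_0]$. □

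**Corollary 5.4 (Allocation laws for arbitrary linear states).** *Assume Assumption 2.3.*

(i) *If $\mathcal E_n^{(i)}\asymp e^{-a_in}$ with $a_i>0$, then*

$$\mathcal E_r^{\rm MIMO}\asymp e^{-r/H_a},\qquad H_a=\sum_ia_i^{-1}.$$

(ii) *If $\mathcal E_n^{(i)}\sim c_in^{-\beta}$ with $c_i,\beta>0$, and $S=\sum_i(c_i/\sigma_i^2)^{1/(\beta+1)}$, then*

$$2^{-\beta-1}-o(1)\le\frac{\Lambda_r(W)}{S^{\beta+1}r^{-\beta}}\le1+o(1).$$

*Proof.* The allocations are optimized as in [1, §12]. In (i), every allocation has $a_in_i\le r/H_a$ for some $i$, and $n_i=\lfloor r/(a_iH_a)\rfloor$ attains the resulting order. Apply Corollary 5.3.

In (ii), Hölder's inequality and rounding give $\Lambda_r^{\rm alloc}\sim S^{\beta+1}r^{-\beta}$. Now use $\frac12\Lambda_{2r}^{\rm alloc}\le\Lambda_r(W)\le\Lambda_r^{\rm alloc}$. □

**Remark 5.5 (Exact additivity fails for real states).** Let $f(z)=(1+\frac34z^2)^{-1}$, so that $\|f\|_2^2=16/7$. Take two channels with density $|1-tzf|^{-2}$ and let $t\to0$. The densities tend uniformly to one, so the defects divided by $t^2$ are asymptotically squared $H^2$ errors.

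One real state reduces the squared error for $f$ by at most $\sup_{|\lambda|<1,\ \lambda\in\mathbb R}(1-\lambda^2)f(\lambda)^2=1$, and two states reproduce $f$. Hence $\Lambda_2^{\rm alloc}\sim\frac{16}7t^2$.

If $O$ is rotation through a right angle, the two-state symbol $\frac47(I-\frac{\sqrt3}2zO)^{-1}$ approximates $fI$ with squared error $96/49$. Therefore $\Lambda_2(W)\le(\frac67+o(1))\Lambda_2^{\rm alloc}$.

## 6. Euclidean Loss: Many Channels for the Price of One

The constants in Corollary 5.3 deteriorate in two situations: when the defect is large relative to the innovation variances, and when those variances are very unequal. We show that either situation permits an unbounded gain from sharing. Throughout this section, $u_i(t)$ denotes a forecast of $x_i(t)$ formed at time $t-1$.

### 6.1. Identical seasonal channels

Consider $q$ independent copies of the unit-variance process

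$$x(t)=\alpha x(t-N)+\varepsilon(t),\qquad 0<\alpha<1,\qquad \operatorname{Var}\varepsilon(t)=\sigma^2=1-\alpha^2.\tag{6.1}$$

**Theorem 6.1 (One delay line for all channels).** *If $2\le q\le N$ and $\sigma^{2/q}\le\frac12$, then*

$$\mathcal E^{\rm MIMO}_{N+q-1}\le2q\,\sigma^{2/q},\qquad \mathcal E^{\rm alloc}_{qN-1}\ge4^{1-N}-\sigma^2.$$

*Proof.* Any $N$ consecutive values of (6.1) are orthonormal. For a scalar error filter $p/m$ with fewer than $N$ states, we have $|m|\le2^{N-1}$ on $\mathbb T$. Hence

$$\int|p/m|^2w\ge4^{1-N}\int|p|^2w\ge4^{1-N}.\tag{6.2}$$

Every allocation of $qN-1$ states leaves some channel with fewer than $N$. This proves the second bound.

For the first, put $\eta=\sigma^{1/q}$ and define

$$u_1(t+1)=\alpha\sum_{j=1}^q\eta^{j-1}x_j(t+j-N),\qquad u_{i+1}(t+1)=\frac{u_i(t)-x_i(t)}\eta\quad(i<q).$$

The first forecast has the form $\sum_{l=0}^{N-1}b_l^\top X_{t-l}$. It is the output $y_0(t)$ of the $N$-state delay line

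$$y_l(t)=y_{l+1}(t-1)+b_l^\top X_t,\qquad y_N=0.$$

Each remaining forecast requires one state. The complete transition matrix is nilpotent.

Induction on $i$ gives

$$u_i(t+i)=\alpha\sum_{j\ge i}\eta^{j-i}x_j(t+j-N)-\sum_{j<i}\eta^{j-i}\varepsilon_j(t+j).$$

The term with $j=i$ is the Bayes forecast. By independence, the defect in channel $i$ is at most

$$\sum_{j>i}\eta^{2(j-i)}+\sum_{j<i}\eta^{2(q+j-i)}=\sum_{l=1}^{q-1}\eta^{2l}\le2\eta^2.\qquad\square$$

As $\sigma\to0$, the joint defect tends to zero while the allocation defect stays bounded below. The ratio of the two state budgets tends to $q$ as $N\to\infty$. By Proposition 2.5, this is the largest possible ratio.

For long periods, Theorem 5.2(iii) also identifies the best power of $\sigma$.

**Proposition 6.2 (Matched small-noise exponents).** *For the channels (6.1), let $1\le k<q\le N$ and $r=kN+q^2<qN$. Then*

$$4^{1-N}\sigma^{2k/q+2q/N}\le\sigma^2+\frac1q\mathcal E_r^{\rm MIMO}\le\sigma^{2k/q}.$$

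*Proof.* The lower bound follows from $\operatorname{tr}\Sigma_A/q\ge(\det\Sigma_A)^{1/q}$, Theorem 5.2(iii) with $n=N-1$, and (6.2).

For the upper bound, stagger the channels by setting $Y_t=(x_i(t+i))_{i=1}^q$. If $\Pi$ is an orthogonal projection of rank $k$, then $Y_t-\alpha\Pi Y_{t-N}$ has covariance $I-\alpha^2\Pi$, whose determinant is $\sigma^{2k}$.

Every real positive definite matrix is orthogonally similar to one with equal Cholesky pivots [10]. To see this, choose a first unit vector on which the quadratic form equals the geometric mean of the eigenvalues, and continue with the Schur complement. We can therefore choose $\Pi$ and a unit lower triangular matrix $L$ so that

$$L(Y_t-\alpha\Pi Y_{t-N})$$

has covariance $\sigma^{2k/q}I$. Its $i$th component is $x_i(t+i)$ minus a linear function of strictly earlier observations. Use that function as the forecast.

At time $s$, it suffices to store $X_s,\dots,X_{s-q+1}$ and $\Pi Y_{s-q-l}$ for $0\le l<N$. These $q^2+kN$ coordinates obey a nilpotent linear recursion. □

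### 6.2. Nearly optimal prediction of unequal channels

**Theorem 6.3 (Sharing at small relative defect).** *Let $q\ge2$, $N\ge1$, $\kappa\ge1$ and $\epsilon>0$. There are channels satisfying Assumption 2.3 and a joint $(N+q-1)$-state predictor whose defects $\epsilon_i$ in the individual channels satisfy*

$$\epsilon_i\le\epsilon\,\sigma_i^2\quad(1\le i\le q),\qquad \mathcal E_{qN-1}^{\rm alloc}>\kappa\sum_i\epsilon_i.$$

*Proof.* We first allow spectral atoms. Parameters $M_1,\dots,M_q\ge1$ and a small $\theta>0$ will be chosen below. Set

$$b_i^2=1+\sum_{j>i}M_j,\qquad D_i(z)=\frac{1-z}{1-(1-b_i^2\theta)z}.$$

Let $\zeta_k\in\mathbb T$ have argument $\theta(k-\frac{N+1}2)$, for $1\le k\le N$. Take $x_i=\ell_i+\nu_i$, with all summands independent. Here $\ell_i$ has spectral mass $M_i\theta$ at each $\zeta_k$, and $\nu_i=D_i\varepsilon_i$ for a unit white noise $\varepsilon_i$. The innovation variance is one, and $\|D_i-1\|_2^2\le b_i^2\theta$.

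*The joint predictor.* For $0<s<1$, define the strictly causal filters

$$f_0(z)=1-\prod_{k=1}^N\frac{1-\bar\zeta_kz}{1-s\bar\zeta_kz},\qquad f_i(z)=\frac{b_i\theta z}{1-(1-b_i\theta)z}\quad(1\le i<q).$$

Put $u_1=f_0\sum_jx_j$ and $u_{i+1}=f_i(u_i-x_i)$. This is a stable predictor with $N+q-1$ states.

Let $e_i=u_i-\sum_{j\ge i}\ell_j$. The filter $f_0$ equals one at every $\zeta_k$, and elsewhere it tends boundedly to zero as $s\uparrow1$. Thus $s$ can be chosen so that $\operatorname{Var}e_1\le\theta$. Furthermore,

$$e_{i+1}=f_ie_i-f_i\nu_i+(f_i-1)\sum_{j>i}\ell_j.$$

We have $|f_i|\le1$ and $|1-f_i(\zeta_k)|\le N/b_i$, so the last term has variance at most $N^3\theta$. Also,

$$f_iD_i=(1-f_i)\frac{b_i\theta z}{1-(1-b_i^2\theta)z},$$

which gives $\operatorname{Var}(f_i\nu_i)\le4\theta$. Hence $\operatorname{Var}e_i=O_{N,q}(\theta)$.

Now $x_i-u_i=\varepsilon_i+(D_i-1)\varepsilon_i-\sum_{j>i}\ell_j-e_i$, and at each time the first term is independent of the rest. Therefore

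$$\operatorname{Var}(x_i-u_i)\le1+C_0b_i^2\theta,\tag{6.3}$$

where $C_0$ depends only on $N$ and $q$.

*A separate predictor.* Let $a=p/m$ be a scalar error filter with fewer than $N$ states. Its risk on channel $i$ is

$$1+\|aD_i-1\|_2^2+M_i\theta\sum_k|a(\zeta_k)|^2.$$

Fix $L\ge N$ with $L\theta\le\frac12$, and put $z_0=1-L\theta$. Suppose that $\|aD_i-1\|_2^2\le L\theta/4$. The $H^2$ point-evaluation bound gives $|a(z_0)D_i(z_0)-1|\le\frac12$. Since $0<D_i(z_0)\le1$, we get $|a(z_0)|\ge\frac12$.

Every zero of $m$ is at distance at least $L\theta$ from $z_0$, while $|\zeta_k-z_0|\le2L\theta$. Thus $|m(\zeta_k)|\le3^{N-1}|m(z_0)|$. The nodes are $\theta/2$-separated, so Lagrange interpolation gives

$$|p(z_0)|\le N(4L)^{N-1}\max_k|p(\zeta_k)|.$$

It follows that $\max_k|a(\zeta_k)|\ge(2N)^{-1}(12L)^{1-N}$.

Consequently, if $M_i=LN^2(12L)^{2N-2}$, then every such filter has risk at least

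$$1+L\theta/4.\tag{6.4}$$

The same argument applies after rotating all nodes through any common angle of size at most $\theta/2$.

*Choice of parameters.* For $i=q,q-1,\dots,1$, put $L_i=\max(N,16q\kappa C_0b_i^2)$ and define $M_i$ as above with $L=L_i$. Choose $\theta$ so small that $L_i\theta\le\frac12$, $b_i^2\theta\le1$ and $2C_0b_i^2\theta\le\epsilon$ for all $i$. Then choose $s$.

Spread each atom uniformly over a centered arc of a common small length. The channels now satisfy Assumption 2.3, and (6.4) remains valid by averaging over rotations. As the arcs shrink, the innovation variances tend to one and the risks of the fixed joint predictor converge to those in (6.3).

For sufficiently short arcs, the joint defects are less than $2C_0b_i^2\theta\le\epsilon\sigma_i^2$, whereas

$$\mathcal E_{N-1}^{(i)}\ge L_i\theta/8\ge2q\kappa C_0b_i^2\theta.$$

Finally, divide channel $i$ by $b_i$. This changes neither state counts nor relative defects. The total joint defect is now less than $2qC_0\theta$, and every allocation of $qN-1$ states has defect at least $2q\kappa C_0\theta$. □

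### 6.3. Interpretation

For all independent channels satisfying the Szegö condition,

$$\boxed{\ \tfrac12\,\Lambda_{2r}^{\rm alloc}\ \le\ \Lambda_r(W)\ \le\ \Lambda_r^{\rm alloc}.\ }$$

A shared state therefore gains little in total logarithmic loss. It can, however, redistribute that loss among the channels in ways that no allocation can. Euclidean loss is sensitive to this distribution. In Proposition 6.2, an allocation could serve $k$ channels with risk $\sigma^2$ and leave the others at risk one. The shared state gives every channel the geometric mean $\sigma^{2k/q}$.

The saving is in real state coordinates. The recursion in Theorem 6.1 has gain $\sigma^{-1/q}$ at each stage, so it requires increasing numerical precision as $\sigma\to0$.

## 7. Next Technical Targets

Three questions remain open.

(1) At equal budgets, Theorem 5.2 bounds $\Lambda_r^{\rm alloc}/\Lambda_r(W)$ by $\min(q,r+1)$, while Remark 5.5 shows that the best universal constant is at least $7/6$. We do not know whether that constant is finite.

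(2) The direct-sum theorem covers long memory, but Theorem 3.3 is proved only under Assumption 3.2. Its extension to coupled processes with $W^{-1}\in L^1$ would be of independent interest.

(3) All predictors here are linear and time-invariant. It remains to decide whether Theorem 5.2(ii) holds, up to absolute constants, for joint predictors with time-varying or input-dependent transitions.

## References

[1] *State-dimension laws for prediction Hankel geometry of finite-memory predictors*, preprint.

[2] U. B. Desai and D. Pal, *A transformation approach to stochastic model reduction*, IEEE Transactions on Automatic Control 29 (1984).

[3] E. A. Jonckheere and J. W. Helton, *Power spectrum reduction by optimal Hankel norm approximation of the phase of the outer spectral factor*, IEEE Transactions on Automatic Control 30 (1985).

[4] D. Mustafa and K. Glover, *Minimum Entropy $H_\infty$ Control*, Springer, 1990.

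[5] L. Baratchart and F. Seyfert, *An $L^p$ analog to AAK theory for $p\ge2$*, Journal of Functional Analysis 191 (2002).

[6] L. Baratchart, S. Chevillard, and T. Qian, *Minimax principle and lower bounds in $H^2$-rational approximation*, arXiv:1501.01161, 2015.

[7] Y. Song, *The cost of long memory: State, context, and stability complexity in sequence models*, arXiv:2610.08816, 2026.

[8] T. M. Cover, *Broadcast channels*, IEEE Transactions on Information Theory 18 (1972).

[9] G. J. Foschini, *Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas*, Bell Labs Technical Journal 1 (1996).

[10] Y. Jiang, W. W. Hager, and J. Li, *The geometric mean decomposition*, Linear Algebra and its Applications 396 (2005).

[11] A. Schönhage, *Partial and total matrix multiplication*, SIAM Journal on Computing 10 (1981).

[12] V. V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.

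[13] I. C. Gohberg and M. G. Krein, *Systems of integral equations on a half line with kernels depending on the difference of arguments*, American Mathematical Society Translations (2) 14 (1960).

[14] V. M. Adamyan, D. Z. Arov, and M. G. Krein, *Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem*, Mathematics of the USSR-Sbornik 15 (1971).

[15] K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, International Journal of Control 39 (1984), 1115–1193.
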